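# Restart of nonlinear two-step descriptor systems of arbitrary index

Claude

*Autonomous unpublished manuscript*

**Abstract:** The state handed to the second stage of a two-step descriptor system is usually inconsistent. For linear systems it is corrected by the Drazin projector. We study this restart for real analytic systems of any index that are regular near a consistent state. The residual is removed in a time $\varepsilon$ with an arbitrary profile. We find all analytic functions of the restarted state that have, together with their derivatives at consistent states, a profile-independent limit as $\varepsilon\to0$. They are the restrictions of the first integrals of an explicit family of Lie brackets, and one explicit projector gives all their limits. If no constraint is assumed to hold at the handover, finitely many brackets suffice, with a bound on their length that depends only on a dimension. In that case the whole state has such a limit exactly when certain vector fields commute. Under a completeness assumption, this is equivalent to continuous dependence on the input in the uniform norm. For the latter systems we derive first- and second-order optimality conditions with an unknown switching point.

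**Keywords:** step descriptor systems; inconsistent initial values; Drazin projector; Lie brackets; necessary optimality conditions

**Mathematics Subject Classification:** 34A09, 34A38, 49K15, 93B27

## 1. Introduction

Circuits with switches and mechanisms with clutches or contacts pass through stages with different constraints. A basic model is the two-step descriptor system

$$
\begin{cases}
E_i\dot x_i=f_i(x_i,u_i),\quad t\in[t_{i-1},t_i],\quad i=1,2,\\
x_1(t_0)=g_1(v_1),\quad x_2(t_1)=g_2(x_1(t_1),v_2),
\end{cases}\tag{1.1}
$$

with singular matrices $E_i$. The value $g_2$ need not satisfy the explicit and hidden constraints of the second stage. Even if it does so along one process, a variation of the process generally destroys consistency. Optimality conditions that allow such variations therefore need a rule for restarting the system, and they need the derivatives of that rule.

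For ordinary differential equations this difficulty is absent, and step problems are treated in [9]. Wang, Liu and Wang [18] consider the descriptor case. Their second-order conditions use the solution formula of linear time-invariant systems, in which the initial value is multiplied by the Drazin projector $EE^D$ [5,14]. They name the lack of such a formula as the obstacle for time-varying and nonlinear systems.

Several nonlinear restart rules are known. Liberzon and Trenn [11] work under assumptions that exclude impulses. Chen and Trenn [6] construct a projector for index one when $\ker E(x)$ is involutive. Benveniste and coauthors [1,2] allow higher index and impulsive variables, and compute restarts from a time discretization under structural assumptions. For systems containing first derivatives of an input, the role of commutativity is classical [3,16], and Lagrangian systems with moving constraints are treated in [13]. We know of no necessary and sufficient condition, valid for arbitrary index, for a given quantity to have a well-defined restart.

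We give such a condition for analytic systems satisfying the regularity hypothesis $(\mathcal H_1)$ below. We drive the residual to zero in time $\varepsilon$ and ask which functions of the resulting state converge, with their derivatives at consistent states, independently of the profile. The answer has three parts.

- These functions are exactly those annihilated by the brackets that have degree at least two and nonnegative *excess*, an explicit integer weight. Their limits are all given by one projector $\Pi$ (Theorem 3.1).
- Each of them extends to a first integral of the brackets of nonnegative excess. So every such restart is a conservation law, like those for charge or momentum (Theorem 3.2).
- If no constraint is assumed to hold at the handover, the infinite family of brackets can be replaced by a finite one, which is found by rank computations (Theorem 3.3).

The coordinates that define $\Pi$ are those of Byrnes and Isidori [4], and the removal of input derivatives by commuting vector fields is known [4,7]. Dilations and free nilpotent groups are used as in Sussmann's work on controllability [17]. What is new is the characterization of the restart, in particular the necessity statements and the treatment of systems for which only part of the state can be restarted.

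Section 2 fixes the setting. Section 3 proves the three results above. Section 4 treats the whole state and gives examples. Section 5 returns to the optimal control of (1.1), and Section 6 concludes.

## 2. Preliminaries

Consider one stage,

$$E\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{2.1}$$

with $f$ real analytic. The equation to be enforced after the switch is the one with $u=0$. The input may be a residual, as in $f(x)+Bu$, or the deviation of a control from its new value. Time can be adjoined as a state. We write $p_{ij}$ for $u_i^{(j)}$, where $1\le i\le m$ and $0\le j\le k$, and put $z=(x,p)$. The following hypothesis is in force throughout.

$(\mathcal H_1)$ There are $k\ge1$, an open set $\Omega\subset\mathbb R^n\times\mathbb R^{m(k+1)}$, and a connected analytic submanifold $Z\subset\Omega$ on which $z\mapsto p$ is a submersion. There are analytic vector fields $F,G_1,\dots,G_m$ on $Z$ that project to $\sum_i\sum_{j<k}p_{i,j+1}\partial/\partial p_{ij}$ and $\partial/\partial p_{ik}$, respectively. A smooth pair $(x,u)$ with $z(t)\in\Omega$ solves (2.1) if and only if $z(t)\in Z$ and

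$$\dot z=F(z)+\sum_i u_i^{(k+1)}G_i(z).\tag{2.2}$$

This is the usual outcome of index reduction under constant rank assumptions [10]. It holds whenever (2.1) is locally equivalent to $\dot\xi=a(\xi,u,\dots,u^{(k)})$, $\zeta=b(\xi,u,\dots,u^{(k)})$ for a splitting $x=(\xi,\zeta)$.

The consistent states form $M=\{z\in Z:p=0\}$. Fix $z_0\in M$ and a small connected neighbourhood $M_0$ of $z_0$ in $M$. With $[A,B]=AB-BA$, define

$$X_{ik}=G_i,\qquad X_{i,j-1}=[X_{ij},F]\quad(j\le k).$$

The field $X_{ij}$ projects to $\partial/\partial p_{ij}$ for $j\ge0$, and to zero for $j<0$. Starting at $y\in M$, follow the fields

$$X_{10},\dots,X_{m0},\ X_{11},\dots,X_{m1},\ \dots,\ X_{1k},\dots,X_{mk}\tag{2.3}$$

in this order for the times $p_{ij}$, and call the endpoint $\Gamma(y,p)$. Its $p$-component is $p$, and $\Gamma$ is a local analytic diffeomorphism. We define the projector

$$\Pi(\Gamma(y,p))=y.$$

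For a regular linear system $E\dot x=Ax+Bu$ with $EA=AE$, use $(EE^Dx,p)$ as coordinates on $Z$. Then $X_{ij}=\partial/\partial p_{ij}$, so $\Pi(x,p)=(EE^Dx,0)$.

Some constraints may already hold at the handover, as position constraints do at an impact. To include this, fix integers $0\le r_i\le k$ and put
$$Z_r=\{z\in Z:\ p_{ij}=0\text{ for }j<r_i\}.$$
The unrestricted case is $r=0$.

A *profile* is a smooth map $\chi:[0,1]\to\mathbb R^m$ whose components equal $1$ near $0$ and vanish near $1$. It is *monotone* if all components are nonincreasing. For $z=(x,p)\in Z_r$, solve (2.2) from $z$ with

$$u_i(t)=\chi_i(t/\varepsilon)\sum_j p_{ij}\frac{t^j}{j!},\tag{2.4}$$

and set $R^\chi_\varepsilon(z)=z(\varepsilon)\in M$. For small $\varepsilon$, this map is analytic on a neighbourhood of $M_0$ in $Z_r$. That neighbourhood may shrink with $\varepsilon$.

**Definition 2.1.** Let $\varphi$ be analytic near the closure of $M_0$ in $M$. It is *finite to order $N$* if, for every monotone profile, the derivatives of order at most $N$ of $\varphi\circ R^\chi_\varepsilon$ at each point of $M_0$ stay bounded as $\varepsilon\downarrow0$. It is *determined to order $N$* if these derivatives converge to limits that do not depend on the monotone profile. We omit "to order $N$" when the property holds for all $N$.

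We also regard $F,G_1,\dots,G_m$ as noncommuting letters. A *bracket* is a letter or an iterated commutator of letters.

**Definition 2.2.** A word or bracket with $a$ letters $F$ and $b_i$ letters $G_i$ has *degree* $b=\sum b_i$, *length* $a+b$, and *excess*
$$e=\sum_i b_i(k-r_i)-a.$$

Thus $X_{ij}$ has degree one and excess $j-r_i$. In the free Lie algebra on the letters, let $\mathfrak n$ be the ideal spanned by the brackets of degree at least two and the $X_{ij}$ with $j<0$. As vector fields, its elements project to zero. Hence they are tangent to $M$, as is $F$.

The *Chen series* of an equation $\dot z=\sum c_\alpha(t)A_\alpha(z)$ is the terminal value of the formal solution of $\dot S=S\sum c_\alpha A_\alpha$, $S(0)=1$. We use three standard facts [8,15,17].

**(F1)** A Chen series is the exponential of a Lie series, and concatenation of paths corresponds to multiplication.

**(F2)** For analytic fields and an analytic function $h$, one has $|A_{\alpha_1}\cdots A_{\alpha_l}h|\le C^{l+1}l!$ on a fixed complex neighbourhood of a given point. If $\sum\|c_\alpha\|_{L^1}$ is small, the terminal value of $h(z)$ is $(Sh)(z(0))$, and this series converges absolutely.

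**(F3)** The ordered monomials in an ordered basis of a Lie algebra span its enveloping algebra.

Modulo $\mathfrak n$, the free Lie algebra is the semidirect sum of $\mathbb RF$ and the abelian ideal spanned by (2.3). So a Chen series has a unique factorization

$$e^{\tau F}\,e^{Y}\exp\Big(\sum_i\sum_{j=0}^k c_{ij}X_{ij}\Big),\tag{2.5}$$

where $Y$ is a series in $\mathfrak n$. For a path starting at $p=0$, applying (2.5) to the functions $p_{ij}$ shows that $c$ is the terminal value of $p$.

Let $q$ be a jet with $q_{ij}=0$ for $j<r_i$. Denote by $T(q;\chi)$ the Chen series of the path that first follows (2.3) for the times $q_{ij}$, and then follows (2.2), (2.4) with $p=q$ and $\varepsilon=1$. This path ends at $p=0$, so

$$T(q;\chi)\in e^F\exp\mathfrak n.\tag{2.6}$$

Let $q^0$ have the entries $q^0_{i,r_i}=1$ and all other entries zero.

**Lemma 2.1.** *Let $\Lambda$ be a linear functional on series that involves only finitely many words. If $\Lambda(T(q^0;\chi))$ has the same value for all monotone profiles, then $\Lambda(e^Fe^Y)$ has this value for all $Y\in\mathfrak n$.*

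*Proof.* Discard all words above a sufficiently large length. The groups that occur are then finite-dimensional and nilpotent, and $\exp$ and $\log$ are polynomial.

Given any profile $\chi$, choose a monotone profile $\chi^0$ whose derivatives are negative on the supports of the $\chi_i'$. Then $(1-\sigma)\chi^0+\sigma\chi$ is monotone for small $\sigma\ge0$. Since $\Lambda$ is polynomial in $\sigma$, the hypothesis extends to all profiles.

Let $\mathfrak j$ be the span of the brackets of positive degree. For a smooth control $v$ compactly supported in $(1/3,2/3)$, let $S(v)$ be the Chen series of $F+\sum v_iG_i$ on that interval. Taking narrow pulses shows that the closure of the set of all $S(v)e^{-F/3}$ contains the products
$$\prod_{l=1}^s\exp\big(c_l\,e^{t_lF}G_{i_l}e^{-t_lF}\big),\qquad 0<t_1<\dots<t_s<1/3.$$
The Zariski closure therefore contains these products for all real $t_l$. The exponents span all the $X_{ij}$, which generate $\mathfrak j$, so the products fill $\exp\mathfrak j$.

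Choose a finite-dimensional space of controls for which the Zariski closure of the image has maximal dimension. These closures are irreducible, so this one is all of $e^{F/3}\exp\mathfrak j$. A dominant polynomial map has a regular point. Hence the series $S(v)$ cover a nonempty open subset $O$ of $e^{F/3}\exp\mathfrak j$.

Now fix a profile $\chi^1$ vanishing on $[1/3,1]$, and let $A$ be the part of $T(q^0;\chi^1)$ up to time $1/3$. Take $v^0$ with $S(v^0)\in O$. Choose a smooth control $v^1$, compactly supported in $(2/3,1)$, that returns the jet reached by $v^0$ to zero. Let $B$ be its Chen series on that interval. The set $AOB$ is open in $e^F\exp\mathfrak j$ and meets $e^F\exp\mathfrak n$.

By (2.5), each element of this intersection comes from a control that returns the jet to zero. Such a control is $w^{(k+1)}$ for some $w\in C_c^\infty((1/3,1),\mathbb R^m)$. The element is therefore $T(q^0;\chi)$ for the profile $\chi_i=\chi^1_i+r_i!\,w_i/t^{r_i}$. So the polynomial $Y\mapsto\Lambda(e^Fe^Y)$ takes the given value on a nonempty open subset of $\mathfrak n$, and hence everywhere. ∎

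## 3. Quantities with a well-defined restart

**Theorem 3.1.** *Let $\varphi$ be as in Definition 2.1.*

*(i) It is finite to order $N$ if and only if $Y\varphi=0$ on $M_0$ for every bracket $Y$ of degree $2\le b\le N$ and excess $e>0$.*

*(ii) It is determined to order $N$ if and only if the same holds for $e\ge0$. The limits are then the derivatives of $\varphi\circ\Pi$.*

*(iii) Suppose that $\varphi$ is finite. For every profile, monotone or not, there is an analytic function $\Psi_\chi(z,\varepsilon)$ on a neighbourhood of $(z_0,0)$ in $Z_r\times\mathbb R$ that agrees with $\varphi\circ R_\varepsilon^\chi$ near $z_0$ for each small $\varepsilon>0$. If $\varphi$ is determined, then*
$$\Psi_\chi(z,\varepsilon)=\varphi(\Pi z)+O(\varepsilon)$$
*uniformly on a neighbourhood of $z_0$ that does not depend on $\varepsilon$.*

*Proof.* We first expand the restart in powers of $\varepsilon$. Put $q_{ij}=\varepsilon^{j-r_i}p_{ij}$. The input (2.4) equals $\varepsilon^{r_i}U_i(t/\varepsilon)$, where $U$ is the input belonging to $q$ and $\varepsilon=1$. After the substitution $t=\varepsilon s$, the coefficient of $F$ is $\varepsilon$, and that of $G_i$ is $\varepsilon^{-(k-r_i)}U_i^{(k+1)}$. Also $p_{ij}X_{ij}=\varepsilon^{-(j-r_i)}q_{ij}X_{ij}$. Thus a word of excess $e$ acquires the factor $\varepsilon^{-e}$.

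Let $T_{b,e}$ be the part of $T$ of degree $b$ and excess $e$. Extend $\varphi$ analytically to $Z$. By (F2), for small $\varepsilon$ and small $|p|\varepsilon^{-k}$,

$$\varphi\big(R^\chi_\varepsilon\Gamma(y,p)\big)=\sum_{b\ge0}\ \sum_{e\le kb}\varepsilon^{-e}c_{b,e}(y,q),\qquad c_{b,e}=\big(T_{b,e}(q;\chi)\varphi\big)(y).\tag{3.1}$$

Here $c_{b,e}$ is a homogeneous polynomial of degree $b$ in $q$, and $c_{0,0}=\varphi(y)$. By (2.6), $T_{b,e}$ is a polynomial in $F$ and elements of $\mathfrak n$. These fields are tangent to $M$, so the choice of extension is irrelevant.

To estimate $c_{b,e}$, treat $F$ and the $X_{ij}$ with $r_i\le j\le k$ as separate letters. Consider the words with $a$ letters $F$ and $b$ other letters. The absolute values of their iterated integrals sum to at most $(C|q|)^b/(a!\,b!)$. If such a word has excess $e$, then $a\le kb+|e|$. Together with (F2) and $(a+b)!\le2^{a+b}a!\,b!$, this gives

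$$|c_{b,e}(y,q)|\le C^{1+b+|e|}|q|^b\tag{3.2}$$

for $y$ in a complex neighbourhood of $M_0$, with a new constant $C$ depending on $\chi$.

*Sufficiency.* Assume the condition in (i). Choose a homogeneous basis of $\mathbb RF\oplus\mathfrak n$, and place the elements of positive excess last. They have degree at least two, because $F$ and the $X_{ij}$ with $j<0$ have negative excess. An ordered monomial of positive excess and degree at most $N$ ends in such an element, so it annihilates $\varphi$. By (F3), $c_{b,e}=0$ for $b\le N$ and $e>0$. The Taylor polynomial of (3.1) of degree $N$ in $p$ thus contains no negative power of $\varepsilon$.

Under the condition in (ii), place the elements of nonnegative excess last. The same argument gives $c_{b,e}=0$ for $1\le b\le N$ and $e\ge0$. At $\varepsilon=0$ the Taylor polynomial reduces to $\varphi(y)$, which is $\varphi\circ\Pi$ in these coordinates.

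*Necessity.* Take $p=sq^0$, so that $q=p$. The $b$-th derivative of (3.1) at $s=0$ is the convergent Laurent series
$$b!\sum_{e\le kb}\varepsilon^{-e}c_{b,e}(y,q^0).$$
If it is bounded, then $c_{b,e}(y,q^0)=0$ for $e>0$. If its limit is independent of the profile, then so is $c_{b,0}(y,q^0)$. In each relevant case, Lemma 2.1 applies to $\Lambda(S)=(S_{b,e}\varphi)(y)$. For a bracket $Y$ of degree $b\ge2$ and excess $e$, we have
$$\Lambda(e^Fe^{\sigma Y})=\sigma\,Y\varphi(y).$$
This is independent of $\sigma$, so $Y\varphi(y)=0$.

Finally, if $\varphi$ is finite, only terms with $e\le0$ remain in (3.1). By (3.2), the series then converges on a fixed polydisc in $(p,\varepsilon)$. Its sum is $\Psi_\chi$. If $\varphi$ is determined, its value at $\varepsilon=0$ is $\varphi(y)$. This proves (iii). ∎

**Remark 3.1.** For $N=1$ there is no condition, so the first variation of the restart always converges to $D\Pi$. Obstructions first appear in the second variation.

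**Remark 3.2.** Part (iii) also applies to trajectories with large impulses. Suppose that $\varphi$ is analytic on all of $M$, and that the solutions from $\Gamma(y,\sigma p)$ exist on $[0,\varepsilon]$ for $0\le\sigma\le1$. They depend analytically on $\sigma$. Hence $\varphi\circ R_\varepsilon^\chi=\Psi_\chi$ at $\Gamma(y,p)$ whenever $(y,p,\varepsilon)$ lies in the fixed polydisc.

For $\kappa\in\{0,1\}$, let $\mathfrak L_\kappa$ be the span of all brackets of excess at least $\kappa$, including those of degree one. It is a Lie algebra of fields tangent to $Z_r$.

**Theorem 3.2.** *The function $\varphi$ is determined ($\kappa=0$), respectively finite ($\kappa=1$), if and only if it has an analytic extension near $z_0$ in $Z_r$ that is annihilated by $\mathfrak L_\kappa$. In that case $\hat\varphi=\varphi\circ\Pi$ is such an extension.*

*Proof.* If an extension exists, Theorem 3.1 applies. For the converse, let $Y$ be a bracket of excess at least $\kappa$. Up to factorials, the Taylor coefficients in $p$ of $(Y\hat\varphi)\circ\Gamma$ are the functions $(WY\hat\varphi)|_M$. Here $W$ is a monomial in the $X_{ij}$ with $j\ge r_i$, ordered as in (2.3).

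Order a homogeneous basis of $\mathfrak L_0$ as follows: first the elements of $\mathfrak n$ of excess zero, then those of positive excess, and then these $X_{ij}$ in the order (2.3). Expand $WY$ by (F3).

A nonempty ordered monomial in the $X_{ij}$ annihilates $\hat\varphi$ on $M$, since $\hat\varphi\circ\Gamma$ does not depend on $p$. Factors from $\mathfrak n$ on its left preserve this, being tangent to $M$. Every other monomial in the expansion consists of elements of $\mathfrak n$ and ends in one of excess at least $\kappa$. It annihilates $\varphi$ by Theorem 3.1. All Taylor coefficients therefore vanish, and $Y\hat\varphi=0$. ∎

**Corollary 3.1.** *Let $r=0$. Suppose that the input is $(u,d)$ and the system is $E\dot x=f(x,u)+Bd$, with $\operatorname{im}E+\operatorname{im}B=\mathbb R^n$. If $\varphi$ is determined, then near $z_0$ the function $\varphi\circ\Pi$ depends only on $Ex$.*

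*Proof.* The algebraic equations can be solved for some components of $d$. The system thus becomes $\dot\xi=a(\xi,w)$. Here $\xi$ represents $Ex$, and the free function $w$ collects the remaining components of the state and input. Accordingly $z$, and hence $\hat\varphi$, is a function of $(\xi,w,\dots,w^{(k)})$. Solving (2.2) with its control set to zero shows that all points near $z_0$ arise from a small ball of such jets.

Suppose that $\hat\varphi$ depends on $w^{(j)}$, with $j\ge0$ maximal. Then its $(k+1)$-th time derivative depends on $w^{(j+k+1)}$. However, Theorem 3.2 gives
$$G_iF^l\hat\varphi=\sum_{s=0}^l\binom ls F^{l-s}X_{i,k-s}\hat\varphi=0\qquad(l\le k).$$
That time derivative is therefore $(F^{k+1}\hat\varphi)(z)$, which involves no derivative of $w$ beyond order $k$. This is a contradiction. ∎

We now reduce the criterion to finitely many brackets. Let $r=0$ and $\nu=\dim Z$. Denote by $D_j^L$ the distribution spanned by the brackets of excess at least $j$ and length at most $L$. Call $L$ *stable* if $D_j^L$ and $D_j^{(\nu+2)L}$ have the same generic rank for $0\le j\le\nu+1$.

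**Theorem 3.3.** *Let $r=0$. There is a stable $L\le(\nu+2)^{\nu(\nu+2)}$. If $L$ is stable and $\kappa\in\{0,1\}$, every analytic function on an open subset of $Z$ that is annihilated by $D^L_\kappa$ is annihilated by $\mathfrak L_\kappa$.*

*Proof.* The sum of the ranks in question is at most $\nu(\nu+2)$. It increases whenever an unstable $L$ is replaced by $(\nu+2)L$. Starting from $L=1$ gives the bound.

Let $L$ be stable, write $D_j=D_j^L$, and suppose that $D_\kappa h=0$. By analyticity, it suffices to work near a point where all these ranks are maximal.

*Step 1: a quotient.* There is $J\le\nu$ with $D_J=D_{J+1}$. By stability, this distribution is involutive and invariant under the $G_i$. It is also invariant under $F$, since $[F,D_{J+1}]\subset D_J$. As $D_{J+1}\subset D_\kappa$, the function $h$ and the fields $F,G_i$ descend to the local leaf space. We work there, so that $D_J=0$.

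Choose brackets $Y_\alpha$ of length at most $L$ and excess $w_\alpha\in[0,J)$ such that those with $w_\alpha\ge j$ form a frame of $D_j$. Call $\alpha$ positive if $w_\alpha\ge1$. Every bracket $X$ of excess $e\ge0$ and length at most $(\nu+2)L$ has an expansion
$$X=\sum_\gamma c^\gamma(X)Y_\gamma,\qquad c^\gamma(X)=0\ \text{ if } w_\gamma<e.$$

For $d\ge0$, let $\mathcal P_d$ consist of the functions annihilated by all products $Y_{\beta_1}\cdots Y_{\beta_s}$ with positive indices and $\sum w_{\beta_l}>d$. Put $\mathcal P_d=0$ for $d<0$. Then $\mathcal P_d\mathcal P_{d'}\subset\mathcal P_{d+d'}$, and for $d\ge0$,

$$c\in\mathcal P_d\iff Y_\beta c\in\mathcal P_{d-w_\beta}\ \text{ for all positive }\beta.\tag{3.3}$$

*Step 2: the coefficients.* Let $0\le s\le\nu$, and let $X$ have excess $e\ge0$ and length at most $(\nu+2-s)L$. We claim that
$$Y_{\beta_1}\cdots Y_{\beta_s}c^\gamma(X)=0$$
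whenever the indices are positive and $\sum w_{\beta_l}>w_\gamma-e$.

The case $s=0$ was noted above. For the induction step, put $\beta=\beta_s$ and use
$$Y_\beta c^\gamma(X)=c^\gamma([Y_\beta,X])-\sum_\alpha c^\alpha(X)\,c^\gamma([Y_\beta,Y_\alpha]).$$
The remaining $s-1$ derivations have total weight greater than $w_\gamma-e-w_\beta$. By induction they annihilate the first term. In each term of the Leibniz expansion of the sum, either the first factor receives weight greater than $w_\alpha-e$, or the second receives weight greater than $w_\gamma-w_\beta-w_\alpha$. So these terms vanish too, and the claim follows.

Membership in $\mathcal P_d$ needs to be tested only on products of at most $d+1$ factors. Since $w_\gamma-e<\nu$, we obtain

$$c^\gamma(X)\in\mathcal P_{w_\gamma-e}\quad\text{if $X$ has excess $e\ge0$ and length at most }2L.\tag{3.4}$$

*Step 3: the action on the spaces $\mathcal P_d$.* By (3.3) and (3.4), a bracket of length at most $2L$ and excess $e\ge1$ maps $\mathcal P_d$ into $\mathcal P_{d-e}$.

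If $w_\alpha=0$ and $\beta$ is positive, write $Y_\beta Y_\alpha c=Y_\alpha Y_\beta c+[Y_\beta,Y_\alpha]c$. Induction on $d$ and (3.3) give $Y_\alpha\mathcal P_d\subset\mathcal P_d$. By (3.4), the preceding assertion thus holds for $e=0$ as well.

The same induction, applied to $Y_\beta Fc=FY_\beta c+[Y_\beta,F]c$, handles $F$. Altogether,
$$F\mathcal P_d\subset\mathcal P_{d+1},\qquad G_i\mathcal P_d\subset\mathcal P_{d-k}.$$
Every word of positive excess, of any length, therefore annihilates $\mathcal P_0$.

If $\kappa=1$, then $h\in\mathcal P_0$ and we are done. If $\kappa=0$, then $G_ih=0$. Moreover $Fh\in\mathcal P_0$, because $Y_\beta Fh=[Y_\beta,F]h=0$ for positive $\beta$. A nonempty word of nonnegative excess either ends in some $G_i$, or is a word of positive excess followed by $F$. In both cases it annihilates $h$. ∎

Thus, for $r=0$, the determined quantities are exactly the restrictions to $M$ of the analytic first integrals of $D_0^L$ near $z_0$. This distribution is found by finitely many differentiations and rank computations. It need not have constant rank at $z_0$.

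## 4. The nonlinear Drazin projector

In the theorems of this section, $r=0$. We call the restart finite, or determined, if every function in a coordinate system on $M$ near $z_0$ has that property.

**Theorem 4.1.** *(i) The restart is finite if and only if, near $z_0$,*
$$[X_{ij},X_{i'j'}]=0\qquad(0\le j,j'\le k,\quad j+j'\ge1).$$
*This holds if and only if $y=\Pi z$ obeys an equation $\dot y=h_0(y,u)+\sum h_i(y,u)\dot u_i$ near $z_0$.*

*(ii) The restart is determined if and only if all the fields (2.3) commute near $z_0$. This holds if and only if, near $z_0$, the solutions of (2.1) are given by*

$$z(t)=\Gamma\big(y(t),u(t),\dots,u^{(k)}(t)\big),\qquad\dot y=h(y,u),\qquad y(0)=\Pi z(0),\tag{4.1}$$

*for some analytic $h$.*

*Proof.* Let the restart be finite. By Theorem 3.1, the brackets of degree at least two and positive excess vanish on $M_0$. This family is closed under bracketing with the fields (2.3). The Taylor coefficients of the pullback of a member by the flows in $\Gamma$ are such repeated brackets. Hence every member vanishes near $z_0$ in $Z$. Since $[X_{ij},X_{i'j'}]$ has excess $j+j'$, the relations follow.

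Assume the relations, and use the coordinates $(y,p)$ given by $\Gamma$. Then $X_{ij}=\partial/\partial p_{ij}$ for $j\ge1$. Let $h(y,p)$ be the $y$-component of $F$. We get

$$X_{i,j-1}=\frac{\partial}{\partial p_{i,j-1}}+\frac{\partial h}{\partial p_{ij}}\frac{\partial}{\partial y}.\tag{4.2}$$

Thus $h$ is independent of $p_{ij}$ for $j\ge2$. The relations $[X_{i1},X_{i'0}]=0$ make it affine in the $p_{i1}$.

Conversely, in the time $s=t/\varepsilon$, the equation in (i) reads $y'=\varepsilon h_0+\sum h_iU_i'$. Its solution is analytic in $(y(0),p,\varepsilon)$, including at $\varepsilon=0$. So the restart is finite.

For (ii), the first argument applies with excess zero included. If all the fields commute, then also $X_{i0}=\partial/\partial p_{i0}$, and (4.2) gives (4.1). Finally, (4.1) gives $y'=\varepsilon h$, so the limit is $\Pi$. ∎

**Corollary 4.1.** *If $m=1$ and $r=0$, a finite restart is determined.*

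Formula (4.1) is the nonlinear counterpart of formula (4.6) in [18]. The next theorem characterizes it without any assumption on derivatives of the restart. It needs a global hypothesis.

$(\mathcal H_2)$ The fields (2.3) are complete.

Under $(\mathcal H_2)$, the map $\Gamma:M\times\mathbb R^{m(k+1)}\to Z$ is a diffeomorphism. Its inverse runs the flows backwards.

**Theorem 4.2.** *Under $(\mathcal H_2)$, the following are equivalent.*

*(a) The fields (2.3) commute.*

*(b) Let $z$ be any solution on an interval $[0,T]$ with smooth input $u$. If $w_\lambda\in C_c^\infty((0,T),\mathbb R^m)$ tends to zero uniformly, then the solutions from $z(0)$ with inputs $u+w_\lambda$ exist for large $\lambda$, and $z_\lambda(T)\to z(T)$.*

*In this case (4.1) holds globally. Moreover, let uniformly bounded smooth inputs converge in $L^1$ to $u$, and let the initial values of $\Pi z$ converge. Then $\Pi z(t)$ converges uniformly to the corresponding solution of $\dot y=h(y,u)$ on every compact interval on which that solution exists.*

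*Proof.* Under (a), the computation (4.2) is global. Gronwall's inequality then gives (b) and the last assertion.

Assume (b). In the global coordinates $(y,p)$, we prove by descending induction on $l$ that $X_{ij}=\partial/\partial p_{ij}$ for $l\le j\le k$. This is vacuous for $l=k+1$. Suppose that it holds for some $l\ge1$. Then (2.2) gives an equation $\dot y=h(y,u,\dots,u^{(l)})$, and (4.2) holds for $j=l$, where $p_{i,k+1}$ stands for $u_i^{(k+1)}$. Take a short interval $[0,T]$ and a cutoff $a\in C_c^\infty(0,T)$ with $0\le a\le1$.

First use $w_\lambda=\lambda^{-l}a(t)\,c\sin\lambda t$, with $c\in\mathbb R^m$. By periodic averaging, $y_\lambda$ converges to the solution of
$$\dot y=\frac1{2\pi}\int_0^{2\pi}h\big(y,u,\dots,u^{(l-1)},u^{(l)}+a(t)\,c\sin\theta\big)\,d\theta.$$
By (b), this solution has the same endpoint as the unperturbed one. Let $a\to1$ and then $T\to0$. The two right-hand sides agree at the initial data, which are arbitrary. Their terms of second order in $c$ show that $h$ is affine in $u^{(l)}$. Thus the $X_{i,l-1}$ commute with all $X_{i'j}$, $j\ge l$.

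Next let $i\ne i'$. Perturb $u_i$ by $\lambda^{1/2-l}a\cos\lambda t$ and $u_{i'}$ by $\lambda^{1/2-l}a\sin\lambda t$. Let $\omega_1,\omega_2$ be the $(l-1)$-th derivatives of these perturbations. The vector $\zeta=(y,u,\dots,u^{(l-1)})$ of the perturbed process satisfies
$$\dot\zeta=A(t,\zeta)+\dot\omega_1V_1(\zeta)+\dot\omega_2V_2(\zeta),\qquad V_1=X_{i,l-1},\quad V_2=X_{i',l-1},$$
where $A$ is the unperturbed field. Here $\omega=O(\lambda^{-1/2})$ and $\dot\omega=O(\lambda^{1/2})$. Substituting $\zeta=e^{\omega_2V_2}\circ e^{\omega_1V_1}(\tilde\zeta)$ gives
$$\dot{\tilde\zeta}=A-\dot\omega_1\omega_2[V_1,V_2]+O(\lambda^{-1/2}).$$
The averaged field is $A+\frac12a^2[V_1,V_2]$. As before, (b) forces $[V_1,V_2]=0$.

All fields with $j\ge l-1$ now commute. Their flows come last in $\Gamma$, so they are coordinate fields. This finishes the induction, and the case $l=0$ is (a). ∎

**Remark 4.1.** All three kinds of behaviour occur in the index-three system
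$$0=x_1-u,\quad\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_4=x_1x_3+cx_2^2,\quad\dot x_5=x_4,\quad\dot x_6=x_5.$$
Its linearization at the origin does not depend on $c$. We have $\frac d{dt}(x_4-x_1x_2)=(c-1)x_2^2$. For $c=1$ the restart is determined:
$$x_4^+=x_4-x_1x_2,\qquad x_5^+=x_5-\tfrac12x_1^2,\qquad x_6^+=x_6.$$
For $c\ne1$ and $p=(s,0,0)$,
$$x_4(\varepsilon)-x_4(0)=\frac{(c-1)s^2}{\varepsilon}\int_0^1\chi'^2d\tau,$$
$$x_5(\varepsilon)-x_5(0)\to(c-1)s^2\int_0^1(1-\tau)\chi'^2d\tau-\frac{s^2}2.$$
Thus $x_4$ is not finite, $x_5$ is finite but not determined, and $x_6$ is determined. If $x_1=0$ at the handover, that is, if $r=1$, all three are determined for every $c$.

**Remark 4.2.** Consider $\dot q=v$, $\dot v=-\mu q$, $|q|^2=1+u$ in the plane. The angle $\theta$ and the angular momentum $\ell=q\times v$ satisfy $\dot\theta=\ell/(1+u)$ and $\dot\ell=0$. The restart is therefore determined and preserves both.

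The implicit Euler method does not reproduce it. With step $\delta$, one step divides $\ell$ by $|q+\delta v|$. Starting from $|q|=\rho$ near $1$, the first two steps give $\ell/(\rho(2-\rho))$ as $\delta\to0$. The error is of second order in $\rho-1$, so it affects second variations.

**Remark 4.3.** The derivatives cannot be dropped from Definition 2.1. Replace the last three equations of Remark 4.1 by the complex equation $\dot\xi=\mathrm i x_3\xi+1$. Then $\frac d{dt}(e^{-\mathrm ix_2}\xi)=e^{-\mathrm ix_2}$, so the restarts converge uniformly to $e^{-\mathrm ix_2}\xi$. Nevertheless, for $p=(s,0,0)$ their second derivative at $s=0$ is $-\varepsilon^{-1}\int_0^1\chi'^2d\tau$.

## 5. Optimality conditions with an unknown switching point

Return to (1.1), with $t_1\in(t_0,t_2)$ free. Assume that each $f_i$ is analytic on the whole space, and add a residual $B_id_i$ with $\operatorname{im}E_i+\operatorname{im}B_i=\mathbb R^n$. Suppose that, with input $(u_i,d_i)$, each stage satisfies $(\mathcal H_1)$ with $\Omega$ the whole space, $(\mathcal H_2)$, and the equivalent conditions of Theorem 4.2. For simplicity, let each $M_i$ be analytically identified with a Euclidean space.

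By Corollary 3.1 and analytic continuation, $y_i=P_i(x_i)$, where $P_i$ depends only on $E_ix_i$. At zero residual, (4.1) becomes
$$\dot y_i=h_i(y_i,u_i),\qquad x_i=\xi_i(y_i,u_i,\dots,u_i^{(k)}).$$
We interpret the initial conditions in (1.1) through the restart. If $p_i$ denotes the jet of $u_i$ at $t_i$, they read
$$y_1(t_0)=K_1:=P_1(g_1(v_1)),\qquad y_2(t_1)=K_2:=P_2\big(g_2(\xi_1(y_1(t_1),p_1),v_2)\big).$$
Consider the minimization of
$$J=\sum_{i=1}^2\varphi_i(x_i(t_i))+\sum_{i=1}^2\int_{t_{i-1}}^{t_i}f_i^0(y_i,u_i)\,dt,\qquad u_i(t)\in U_i,\quad v_i\in V_i.$$
The functions $\varphi_i,f_i^0,g_i$ are of class $C^2$, and the running costs depend only on $(y_i,u_i)$. The sets $V_i$ are convex. The sets $U_i$ are compact and convex with nonempty interior.

In a *generalized process*, $u_i$ is measurable and $p_i$ is an independent parameter whose component of order zero lies in $U_i$. Every generalized process is a limit of smooth ones. Indeed, approximate $u_i$ in $L^1$ by smooth controls with values in $U_i$, and move the component of order zero of $p_i$ slightly into the interior. On a short interval before $t_i$, blend the control with the polynomial having that jet. By Theorem 4.2 the costs converge. In particular, a process that is optimal among smooth processes is optimal among generalized ones.

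Rescale both stages to $\tau\in[0,1]$. Put $\theta_i=t_i-t_{i-1}$, $a=(p_1,p_2,v_1,v_2)$, $H_i=\psi_i^*h_i-f_i^0$, and
$$L\big(y_1(1),y_2(1),a\big)=\sum_i\varphi_i\big(\xi_i(y_i(1),p_i)\big)-\psi_1(0)^*K_1-\psi_2(0)^*K_2.$$
Along a given process, define $\psi_2$ and then $\psi_1$ by
$$\psi_i'=-\theta_i\frac{\partial H_i}{\partial y_i},\qquad\psi_i(1)=-\frac{\partial L}{\partial y_i(1)}.$$

**Theorem 5.1.** *Under the assumptions of this section, an optimal generalized process satisfies*
$$H_i(y_i,u_i,\psi_i)=\max_{w\in U_i}H_i(y_i,w,\psi_i)\quad\text{a.e.},\qquad\int_0^1H_1\,d\tau=\int_0^1H_2\,d\tau,$$
*and $L_a\,\delta a\ge0$ for every admissible difference $\delta a$.*

*Let $\delta u_i,\delta a$ be admissible differences with $(\partial H_i/\partial u_i)\,\delta u_i=0$ a.e. and $L_a\,\delta a=0$. Let $\delta\theta_1=-\delta\theta_2$, and let $\delta y_i$ be the resulting first variations. Then*

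$$D^2L\,\big(\delta y_1(1),\delta y_2(1),\delta a\big)^2-\sum_{i=1}^2\int_0^1D^2(\theta_iH_i)\,(\delta\theta_i,\delta y_i,\delta u_i)^2\,d\tau\ge0.\tag{5.1}$$

*Proof.* The generalized problem is an ordinary control problem without terminal constraints. With the $\psi_i$ held fixed, integration by parts gives, for every process,
$$J=L+\sum_i\psi_i(1)^*y_i(1)-\sum_i\int_0^1\big((\psi_i')^*y_i+\theta_iH_i\big)\,d\tau.$$
By the adjoint equations, the derivative of the right-hand side with respect to $y$ vanishes at the reference process. A needle variation [12] gives the maximum condition. Variations of $t_1$ and $a$ give the other first-order conditions.

Along the straight segment in the direction $(\delta\theta,\delta u,\delta a)$, the first derivative of $J$ vanishes, so the second is nonnegative. The terms containing second variations of $y$ cancel by the adjoint equations. What remains is (5.1). ∎

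**Remark 5.1.** Once (4.1) is available, this argument is classical. The terms in $\delta p_i$ extend the endpoint terms of [18] to nonlinear systems of any index in this class. In addition, $D^2L$ contains the second derivatives of the projectors $P_i$, which vanish for linear systems.

## 6. Conclusions

For regular analytic descriptor systems of arbitrary index, we have found all quantities whose restart, together with its variations, is independent of the profile that removes the residual. They are conservation laws, and one projector computes their values. For unrestricted handover, finitely many brackets describe them. When the whole state is determined, the Drazin solution formula has a nonlinear counterpart. Under the global assumptions of Section 5, it yields optimality conditions for two-step problems with a free switching point.

Two cases are not covered. We have not classified restarts that converge while their variations diverge, as in Remark 4.3. Hypothesis $(\mathcal H_1)$ also excludes handover at a singular point of the new stage.
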